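\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{The price of re-establishing cooperation in repeated games with many players and a capacity-limited mediator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mediator observes noisy signals of the actions in a repeated game with discount factor $\delta$, and addresses the $K$ players through a fixed public channel of capacity $C$. The signals are independent across players, have full support and identify deviations, and public randomization is available. We show that cooperation in exact Nash equilibrium costs a capacity of order $(1-\delta)^2$ per player. If the players have no monitoring of their own and $K(1-\delta)^2/C$ is large, play is nearly myopic on average, whatever code is used. If this ratio is small and $\delta$ is close to one, a Nash-threat folk theorem holds for uniformly interior payoffs. Coding therefore raises the population limit known for memoryless monitoring by a factor of order $1/(1-\delta)$. We also study $n$ copies of a nondegenerate finite game, with $n$ between about $(1-\delta)^{-3/2}$ and $(1-\delta)^{-2}$. The least efficiency loss per copy is then of order $n(1-\delta)^2/C$. We find the exact constant when the game has a static equilibrium that is worst for every player.
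\end{abstract}

\section{Introduction}

Cooperation in a repeated game rests on what the players learn about each other's actions. When they learn too little, a third party can help. For instance, a base station can measure the power of many terminals and report on a common control channel. Le Treust and Lasaulce \cite{LL12} proposed to treat such a mediator as the encoder of a communication problem. They evaluated the signalling needed to re-establish perfect, almost perfect or public monitoring, and later studied encoders that resist unilateral deviations \cite{LL13}. Their signalling rates are conditional entropies, which grow linearly with the number of independent copies of a game. They also suggested that limited capacity should put some equilibrium payoffs out of reach.

A designer wants monitoring because it sustains good equilibria. What, then, is the price of the equilibria themselves? How many players can one channel keep cooperating, and at what loss of efficiency? Results showing that large populations with coarse information play myopically go back to \cite{Green,FLP,AS}. The closest work is by Sugaya and Wolitzky \cite{SW26}. With independent player-level noise, they prove that cooperation is impossible when $K(1-\delta)/C$ is large, where $C$ is the capacity of the stage monitoring structure, and they give a folk theorem as a near converse. Their signals are generated afresh at each stage. This covers a mediator who applies a fixed map to each observation, but not one who codes over time as in \cite{LL12}.

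We allow arbitrary codes over a fixed public channel. We assume independent, full-support and identifying observations, and public randomization. The decisive ratio then becomes $K(1-\delta)^2/C$. When it is large and the mediator is the players' only source of information, every equilibrium is nearly myopic on average. When it is below a constant and players are patient, every payoff uniformly interior to the Nash-threat set is an equilibrium payoff. No logarithmic factor separates the two statements. For many copies of one nondegenerate game, in a specified range of population sizes, we further obtain
\[
(\text{capacity per copy})\times(\text{least loss per copy})\;\sim\;\frac{\kappa}{2}\,(1-\delta)^2
\]
with an explicit $\kappa$, provided that some static equilibrium is worst for every player. Without this proviso we bound the product between two explicit multiples of $(1-\delta)^2$.

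Several tools are borrowed. The converses start from the likelihood-ratio and variance arguments of \cite{SW23,SW26}. The scheme pools observations in blocks, as in \cite{Radner,AMP}, and transmits by rejection sampling, as in channel simulation \cite{HJMR,Cuff}. The new point is that the mediator never reports what a player did. It slightly biases the lotteries that determine future payoffs, and one short message settles all the lotteries together. The exact converse also needs a Gaussian contraction inequality, to show that capacity available early is of limited use later.

Sec.~\ref{sec:model} gives the model. The impossibility result is in Sec.~\ref{sec:imp}, the folk theorem in Sec.~\ref{sec:folk} and the price of efficiency in Sec.~\ref{sec:price}. Sec.~\ref{sec:pd} treats the prisoner's dilemma. The proofs are in the appendices.

\section{System Model}\label{sec:model}

Each player $i\in\{1,\dots,K\}$ has a finite action set $A_i$ and a payoff function $u_i:\prod_j A_j\to[0,1]$. The mediator has no strategic role. It uses a discrete memoryless channel $f(y|x)$ of capacity $C>0$, measured in nats. Stage $t\ge1$ runs as follows.
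\begin{enumerate}
\item Everybody observes a fresh public random variable, uniform on $[0,1]$.
\item The players choose a profile $a_t$.
\item The mediator observes $q_t=(q_{i,t})_i$. Given the past and $a_t$, the components are independent, and $q_{i,t}$ has law $m_i(\cdot|a_{i,t})$ on a finite set $Q_i$.
\item The mediator chooses an input $x_t$. Everybody, including the mediator, observes $y_t\sim f(\cdot|x_t)$.
\item The players receive private signals drawn from a monitoring structure $g(\cdot|a_t)$, independently of everything else given $a_t$.
\end{enumerate}
An \emph{encoder} is any rule, possibly randomized, that chooses $x_t$ from all that the mediator has seen. Player $i$ remembers his own actions and observations, and maximizes the expectation of
\[
W_i=(1-\delta)\sum_{t\ge1}\delta^{t-1}u_i(a_t).
\]
Payoffs are not observed separately. An \emph{equilibrium} is an encoder together with an exact Nash equilibrium of the game it induces. Mixed and private strategies are allowed. We call $g$ \emph{trivial} if its signals are constant.

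Write $\E_{a}$ for expectation under $m_i(\cdot|a)$. We use two conditions, with a constant $B\ge1$.

Condition (1), \emph{full support}: $m_i(q|a)\ge1/B$ for all $i$, $q\in Q_i$ and $a\in A_i$.

Condition (2), \emph{identification}: for all $i$ and $a\in A_i$ there is $e_{i,a}:Q_i\to[-B,B]$ with $\E_{a}e_{i,a}=0$ and $\E_{a'}e_{i,a}\le-1$ for every $a'\ne a$.

In a given game, Condition (2) holds for some $B$ exactly when no $m_i(\cdot|a)$ is a convex combination of the other $m_i(\cdot|a')$.

\section{Impossibility of Cooperation}\label{sec:imp}

\subsection{The Myopic Regret}
We measure cooperation by the current payoff that a player knowingly gives up.

\begin{definition}
Let $\mathcal H_{i,t}$ be the history of player $i$ just before he acts at stage $t$. His myopic regret is
\[
r_i=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\E\Big[\max_{a'\in A_i}\E\big[u_i(a',a_{-i,t})-u_i(a_t)\,\big|\,\mathcal H_{i,t}\big]\Big].
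\]
\end{definition}

\subsection{Main Result}

\begin{theorem}\label{th:imp}
Assume Condition (1) and let $g$ be trivial. For every $\delta\in(0,1)$, every equilibrium satisfies
\[
\frac1K\sum_{i=1}^K r_i^2\;\le\;\frac{B^2}{4}\cdot\frac{C}{K(1-\delta)^2}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:imp}.
\end{IEEEproof}

\section{Reconstruction of the Folk Theorem}\label{sec:folk}

\subsection{The Cube Condition}
Let $\U$ be the convex hull of the stage payoff vectors. Fix a static Nash equilibrium, with payoff $v^0$, and let
\[
\U^*=\{v\in\U:\ v_i\ge v^0_i\text{ for all }i\}.
\]
Since $K$ varies, we need a uniform notion of interior point. In the spirit of \cite{SW26}, we require a cube of fixed size around the target to lie in $\U^*$. This ensures that the players can be rewarded separately.

\subsection{Main Result}

\begin{theorem}\label{th:folk}
For all $B\ge1$ and $\eta>0$ there is $c_0>0$ with the following property. For every channel $f$ of capacity $C>0$ there is $\delta_0<1$ such that, if
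\[
\delta_0\le\delta<1\qquad\text{and}\qquad K(1-\delta)^2\le c_0\,C,
\]
then in every $K$-player game satisfying Condition (2), and for every $g$, each $v$ with $v+[-3\eta,3\eta]^K\subset\U^*$ is an equilibrium payoff.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:scheme} and~\ref{app:folk}.
\end{IEEEproof}

The exponent $2$ has a simple origin. Over a block of $T\asymp1/(1-\delta)$ stages, a statistical score of a player fluctuates by about $\sqrt T$. One deviation lowers its mean by a constant and earns about $1-\delta$. So the expected continuation payoff only has to move by about $(1-\delta)\sqrt T\asymp\sqrt{1-\delta}$. This can be done by giving that bias to a fair coin with constant stakes. The bias costs about $1-\delta$ nats per block, which is $(1-\delta)^2$ per stage.

\section{The Price of Efficiency}\label{sec:price}

The population now consists of $n$ \emph{cells}. Each cell plays its own copy of a fixed $k$-player game, and all cells share the channel. The symbols $\U$, $\U^*$ and $v^0$ refer to this base game. We impose the following nondegeneracy condition.

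Condition (3): the sum of the payoffs has a unique maximizer $a^*$, which is not a static equilibrium. Its payoff $v^*$ satisfies $v_i^*>v_i^0$ for all $i$. The set $\U^*$ has nonempty interior in $\mathbb R^k$.

The loss at a payoff vector $w$ is $\Lambda(w)=\sum_i(v^*_i-w_i)$. Let $\varepsilon(n,\delta)$ be the infimum, over all equilibria with trivial $g$, of the loss averaged over the cells.

\subsection{The Price Constant}

\begin{definition}
Let $\Delta_i(a)=u_i(a,a^*_{-i})-v^*_i$. The least variance of a transfer that deters the deviations of player $i$ from $a^*$ is
\begin{equation}\label{eq:gamma}
\gamma_i=\min\big\{\E_{a_i^*}\psi^2:\ \psi:Q_i\to\mathbb R,\ \ \E_{a_i^*}\psi=0,\ \ \Delta_i(a)+\E_a\psi\le0\ \ \forall a\in A_i\big\}.
\end{equation}
We denote the minimizer by $\psi_i$.
\end{definition}

\begin{definition}
For a finitely supported probability $\nu$ on $\U$, let $V_i(\nu)=\int(w_i-v_i^*)^2d\nu(w)$. For $D\subset\U$ define
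\[
\kappa(D)=\inf_\nu\ \Big(\int\Lambda\,d\nu\Big)\sum_{i:\gamma_i>0}\frac{\gamma_i}{V_i(\nu)},
\]
where $\nu$ is supported in $D$ and makes the denominators positive.
\end{definition}

Under Conditions (1)--(3) we have $0<\kappa(\U)\le\kappa(\U^*)<\infty$. Positivity holds because some $\gamma_i$ is positive and $|w-v^*|^2=O(\Lambda(w))$ on $\U$.

\subsection{Main Result}

\begin{theorem}\label{th:price}
Fix a base game satisfying Conditions (1)--(3) and a channel of capacity $C>0$. Let $\delta\to1$, with $n=n(\delta)$ such that
\begin{equation}\label{eq:regime}
n(1-\delta)^2\to0,\qquad \frac{n(1-\delta)^{3/2}}{|\log(1-\delta)|}\to\infty .
\end{equation}
Then
\[
\kappa(\U)\le\liminf\frac{2C\,\varepsilon(n,\delta)}{n(1-\delta)^2}\le\limsup\frac{2C\,\varepsilon(n,\delta)}{n(1-\delta)^2}\le\kappa(\U^*).
\]
In particular, if $v^0$ gives each player his lowest stage payoff, then $\U^*=\U$ and
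\[
\varepsilon(n,\delta)\sim\kappa(\U)\,\frac{n(1-\delta)^2}{2C}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:scheme} and~\ref{app:price}.
\end{IEEEproof}

In the last case, the price of holding the loss to $\varepsilon$ is asymptotically $\kappa(\U)(1-\delta)^2/(2\varepsilon)$ nats per cell and per stage. The range (\ref{eq:regime}) covers vanishing losses down to $(1-\delta)^{1/2}$, up to a logarithm. This is the power order of inefficiency found in \cite{SW25} for mediators with no capacity constraint.

\section{Prisoner's Dilemma}\label{sec:pd}

Take as base game the power control dilemma of \cite{LL12}:
\[
\begin{array}{c|cc}
&\text{low}&\text{high}\\\hline
\text{low}&0.23,\,0.23&0.10,\,0.34\\
\text{high}&0.34,\,0.10&0.15,\,0.15
\end{array}
\]
Let $m_1=m_2$ satisfy Conditions (1) and (2), so that $\gamma_1=\gamma_2=\gamma$. Low power always sacrifices at least $0.05$. By Theorem~\ref{th:imp}, a fixed positive discounted frequency of low power in the population requires $n=O(C/(1-\delta)^2)$. Theorem~\ref{th:folk} attains this order.

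To compute $\kappa$, check at the vertices that $|w-v^*|^2\le1.45\,\Lambda(w)$ on $\U$, with equality at the two asymmetric profiles. Since $1/V_1+1/V_2\ge4/(V_1+V_2)$, equal weights on these two profiles are optimal, and $\kappa(\U)=80\gamma/29$. In $\U^*$ the two vertices move towards $v^*$ by the factor $8/13$, which gives $\kappa(\U^*)=130\gamma/29$. The asymptotic loss is thus determined within a factor $13/8$.

Now give each terminal a third action, jamming, which yields zero to both. Mutual jamming is a static equilibrium that is worst for both players, and the same computation gives $\kappa(\U^*)=\kappa(\U)=80\gamma/29$. Suppose the mediator reads an action correctly with probability $0.8$, and as each other action with probability $0.1$. Then $\gamma=0.11^2/5.5125$. In the range (\ref{eq:regime}), the least loss is asymptotic to $(40\gamma/29)\,n(1-\delta)^2/C$, where $40\gamma/29\approx0.0030$.

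\section{Concluding Remarks}

Under the assumptions above, a coding mediator needs a capacity of order $(1-\delta)^2$ per player, far less than is needed to describe the players' signals. Three questions remain open here. The first is the exact constant when $\kappa(\U)<\kappa(\U^*)$, where individual rationality may restrict the useful lotteries. The second is whether Theorem~\ref{th:folk} extends from Nash threats to minmax threats. The third is how far the price falls when the players have informative monitoring of their own, a case our converses do not cover.

\appendices

\section{Proof of Theorem \ref{th:imp}}\label{app:imp}

In all appendices, $h=1-\delta$. Fix an equilibrium with trivial $g$. Represent each strategy as a function of a private random seed and the public history. Let $\omega$ collect the players' seeds and all the public random variables, and put $\F_t=\sigma(\omega,y_1,\dots,y_t)$. Then $a_t$ is $\F_{t-1}$-measurable.

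Generate the observations from independent variables $q_{i,t}(a)\sim m_i(\cdot|a)$, one for each $(i,t,a)$ and independent of $\omega$. The mediator sees $q_{i,t}=q_{i,t}(a_{i,t})$. Let $U$ be any function of these variables and of auxiliary independent randomness. The output $y_t$ depends on $(U,\F_{t-1})$ only through $x_t$, so
\begin{equation}\label{eq:cap}
I(U;y_t|\F_{t-1})\le C,\qquad I(U;\F_t)\le Ct .
\end{equation}
We use the Donsker--Varadhan inequality in the form
\begin{equation}\label{eq:dv}
\E\,e^{\Theta(U,z)}\le1\ \text{ for every fixed }z\quad\Longrightarrow\quad\E\,\Theta(U,Z)\le I(U;Z).
\end{equation}
The next two lemmas adapt arguments of \cite{SW23}.

\begin{lemma}\label{lem:ic}
Let $a'_{i,t}$ be a function of the seed of player $i$ and of the public history when he acts at stage $t$. Put $\xi_{i,t}=m_i(q_{i,t}|a'_{i,t})/m_i(q_{i,t}|a_{i,t})-1$. Then
\[
h\delta^{t-1}\,\E[u_i(a'_{i,t},a_{-i,t})-u_i(a_t)]\le-\E[\xi_{i,t}W_i].
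\]
\end{lemma}
\begin{IEEEproof}
Let player $i$ play $a'_{i,t}$ at stage $t$, and keep the same function of his seed and the public history at all other stages. The law of $(\omega,(q_s,y_s)_s)$ is multiplied by $1+\xi_{i,t}$. As a function of these variables, his payoff is $W_i$ plus $h\delta^{t-1}$ times the stage gain. The gain is $\F_{t-1}$-measurable and $\E[\xi_{i,t}|\F_{t-1}]=0$. The inequality therefore says that this deviation is unprofitable.
\end{IEEEproof}

\begin{lemma}\label{lem:var}
There are $(\F_t)$-martingale differences $d_{i,t}$ such that $W_i=\E[W_i|\F_0]+\sum_{t\ge1}\delta^td_{i,t}$ and, for every real $v$,
\[
\sum_t\delta^t\,\E d_{i,t}^2\le h\sum_t\delta^{t-1}\,\E(u_i(a_t)-v)^2 .
\]
\end{lemma}
\begin{IEEEproof}
Let $w_t=\E[h\sum_{s>t}\delta^{s-t-1}u_i(a_s)|\F_t]$ and $d_{i,t}=w_t-\E[w_t|\F_{t-1}]$. Then $w_{t-1}=hu_i(a_t)+\delta\,\E[w_t|\F_{t-1}]$, which gives the decomposition. By convexity and orthogonality,
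\[
\E(w_{t-1}-v)^2\le h\,\E(u_i(a_t)-v)^2+\delta\,\E(w_t-v)^2-\delta\,\E d_{i,t}^2 .
\]
Multiply by $\delta^{t-1}$ and sum over $t$.
\end{IEEEproof}

Take $a'_{i,t}$ to be the maximizer in the definition of $r_i$. Put $\Xi_{i,t}=\sum_{s\le t}\xi_{i,s}$ and $\hat\Xi_{i,t}=\E[\Xi_{i,t}|\F_t]$. The latter is a martingale starting at zero. Summing Lemma~\ref{lem:ic} over $t$ gives
\[
r_i\le-\sum_t\delta^t\,\E[\Xi_{i,t}d_{i,t}]=-\sum_t\delta^t\,\E[(\hat\Xi_{i,t}-\hat\Xi_{i,t-1})d_{i,t}].
\]
By Cauchy--Schwarz and Lemma~\ref{lem:var} with $v=1/2$,
\begin{equation}\label{eq:cs}
r_i^2\le\frac14\sum_t\delta^t\,\E(\hat\Xi_{i,t}-\hat\Xi_{i,t-1})^2=\frac h4\sum_t\delta^t\,\E\hat\Xi_{i,t}^2 .
\end{equation}
Apply (\ref{eq:dv}) with $U$ the family of all $q_{i,s}(a)$ for $s\le t$, with $Z=(\omega,y_1,\dots,y_t)$, and with
\[
\Theta=\sum_i\Big(\theta_i\Xi_{i,t}-\frac{tB^2\theta_i^2}{8}\Big),\qquad\theta_i=\frac{4\hat\Xi_{i,t}}{tB^2}.
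\]
When $z$ is fixed and $U$ has its prior law, the $\xi_{i,s}$ are independent, centred and in $[-1,B-1]$. Hoeffding's lemma then gives the hypothesis of (\ref{eq:dv}). With (\ref{eq:cap}) we obtain $\sum_i\E\hat\Xi_{i,t}^2\le B^2Ct^2/2$. Insert this in (\ref{eq:cs}) and use $\sum_t\delta^tt^2\le2/h^3$. This yields $\sum_ir_i^2\le B^2C/(4h^2)$. \hfill$\blacksquare$

\section{The Signalling Scheme}\label{app:scheme}

\subsection{Transmitting a biased lottery}

\begin{lemma}\label{lem:send}
Fix $R_0<C$ and let $T\to\infty$. Let $P$ and $P_0$ be product laws on a finite set, with $P_0$ public and $P$ known to the mediator. Suppose that the likelihood ratios of their components are uniformly $1+o(1)$, and that the $\chi^2$-divergences of the components of $P$ from those of $P_0$ sum to at most $2R_0T$. With public randomization and $T$ channel uses, the mediator can make public a chosen bit and a sample of $P$, up to an error $e^{-\Omega(T)}$ in total variation.
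\end{lemma}
\begin{IEEEproof}
Choose $\theta>0$ and $R$ with $(1+\theta)R_0<R<C$. Taylor expansion in each component gives
\[
\E_{P_0}(P/P_0)^{1+\theta}\le\exp\big((1+o(1))\,\theta(1+\theta)R_0T\big).
\]
By Markov's inequality, the set $\{P/P_0>e^{RT}\}$ has $P$-probability $e^{-\Omega(T)}$.

Draw publicly $\lceil Te^{RT}\rceil$ independent samples of $P_0$. The mediator accepts a sample $z$ with probability $e^{-RT}P(z)/P_0(z)$ if this is at most one, and rejects it otherwise. Some sample is accepted with probability $1-e^{-\Omega(T)}$. The first accepted sample has law $P$ conditioned on $\{P/P_0\le e^{RT}\}$. The mediator sends its index, or $1$ if there is none, together with the bit. The rate tends to $R<C$, so some channel code has exponentially small maximal error probability \cite{Gal}.
\end{IEEEproof}

All parties see the same outputs, so they agree on the decoded message even when it is wrong.

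\subsection{Construction}

One construction serves two settings. At any time each cell has a \emph{mode}, which is either the symbol $*$ or a payoff vector $w$.

\emph{Setting I.} All $K$ players form one cell, permanently in a mode $w$ with $w+[-2\eta,2\eta]^K\subset\U^*$. We put $\sigma=1$ and assume $Kh^2\le c_0C$, with $c_0$ defined below. Everything about mode $*$ and accounts is to be ignored in this setting.

\emph{Setting II.} There are $n$ cells satisfying (\ref{eq:regime}), all starting in mode $*$. Put $\rho=nh^2$. Fix $\sigma\in(0,1]$, an integer $L\ge1$, and a finitely supported $\nu$ in the interior of $\U^*$ with all $V_i=V_i(\nu)>0$. Choose $\eta>0$ such that $v_i^*\ge v_i^0+\eta$ for all $i$, and $w+[-2\eta,2\eta]^k\subset\U^*$ on the support of $\nu$.

\emph{Scores and constants.} In mode $*$, the stage score of player $i$ is $\phi_i^*=\psi_i+\sigma e_{i,a_i^*}$. In any other mode it is $2e_{i,a_i}$, where $a_i$ is his prescribed action. In both cases the stage score $\phi_i(q_i)$ is centred when he conforms, and every deviation $a'$ satisfies
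\begin{equation}\label{eq:slack}
(\text{stage gain from }a')+\E_{a'}\phi_i\le-\sigma .
\end{equation}
Let $H\ge1$ bound the absolute stage scores. Put $\pi=\sigma/(4H)$ and fix $0<\tau\le\pi\eta/(16H)$. In Setting I take $H=2B$, $\tau=\pi\eta/(16H)$ and $c_0=(\eta\tau/(16H))^2$.

Blocks have length $T=\lfloor\tau/h\rfloor$, and $\beta=\delta^T\to e^{-\tau}$. For $\delta$ near one, $\beta\ge1/2$ and $1-\beta\ge\tau/2$. The block score is $s_i=\sum_{t=1}^T\delta^{t-1}\phi_i(q_{i,t})$, with time counted from the start of the block.

In Setting II, blocks are grouped in cycles of $L$, and $j\in\{1,\dots,L\}$ is the position of the current block in its cycle. For $S\in\mathbb R^k$ define
\[
M(S)=\int\Big(\sum_i\frac{(w_i-v_i^*)S_i}{V_i}\Big)^2d\nu(w),\qquad
\Gamma=\sum_i\frac{\E_{a_i^*}(\phi_i^*)^2}{V_i},
\]
\[
\alpha_j=\frac{1-\beta}{\beta^2}\ \ (j<L),\qquad\alpha_L=\frac1{\beta^2},\qquad
\lambda_j=(1+\sigma)^2\,\frac{\rho\,\Gamma j\alpha_j^2}{2C}.
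\]

\emph{Play.} Block $b$ is governed by a public instruction $z_b$. It contains a sign $\zeta_i=\pm1$ for each player and an order for each cell. An order is either ``stay'' or a point of the support of $\nu$. A cell in mode $*$ that receives the order $w$ switches to mode $w$ for ever, starting with block $b$.

In mode $*$ the cell plays $a^*$. In mode $w$, public randomization selects a pure profile with expected payoff $w+\eta\zeta$, and the cell plays it throughout the block. The instructions $z_1,z_2$ have publicly drawn uniform signs and the order ``stay''. The instruction $z_{b+2}$ is transmitted during block $b+1$.

\emph{Encoding.} At the end of block $b$, the instruction $z_{b+1}$ is public. Call a cell \emph{open} if it will be in mode $*$ in block $b+1$, and \emph{closed} otherwise. The mediator keeps a private account $S_i$ for each player, reset to zero at the start of each cycle. It adds $s_i$ to $S_i$ in open cells and sets $S_i=0$ in closed cells. Write $S_c$ for the updated accounts of cell $c$. The score vector $s$ is \emph{admissible} if
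\begin{itemize}
\item[(a)] $|s_i|\le\sqrt T\log T$ for all $K$ players;
\item[(b)] $\sum_is_i^2\le2H^2(K+T)T$;
\item[(c)] $\sum_cM(S_c)\le(1+\sigma)njT\Gamma$.
\end{itemize}
If $s$ is not admissible, the mediator raises an \emph{alarm} and uses $s=0$ instead. By induction, the scores and accounts actually used satisfy (a)--(c) after every history.

The target law $P$ of $z_{b+2}$ has independent components. In a closed cell the order is ``stay'' and
\begin{equation}\label{eq:sign}
\E\zeta_i=\frac{h\,s_i}{\eta(1-\beta)\beta^2}.
\end{equation}
In an open cell the signs are uniform, and the order $w$ has probability
\begin{equation}\label{eq:order}
p(w)=\nu(w)\Big(\lambda_j+\alpha_jh\sum_i\frac{(w_i-v_i^*)S_i}{V_i}\Big).
\end{equation}
Let $P_0$ be the same law with $s=0$ and $S=0$. It is public. The mediator transmits $z_{b+2}$ and the alarm bit by Lemma~\ref{lem:send}. If an alarm is decoded, a public coin is tossed at the start of block $b+2$. With probability $\pi$, all cells then revert to the static equilibrium for ever.

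We check the hypotheses of Lemma~\ref{lem:send}. By (a), the means (\ref{eq:sign}) are $o(1)$. The relative perturbation in (\ref{eq:order}) is $O(h\sqrt T\log T/\rho)$, which is $o(1)$ by (\ref{eq:regime}). Also $\lambda_j=O(\rho)\to0$. So $P$ is well defined and the likelihood ratios are $1+o(1)$.

By (b), the signs contribute at most $128H^2h^2(K+T)T/(\eta\tau)^2$ to the sum of the divergences. This is at most $(C/2+o(1))T$ in Setting I, and is $o(T)$ in Setting II. By (c), the orders contribute at most
\[
\frac{\alpha_j^2h^2}{\lambda_j(1-\lambda_j)}\sum_cM(S_c)\le(1+o(1))\frac{2CT}{1+\sigma}.
\]
The factor $1/(1-\lambda_j)$ accounts for the order ``stay'', by Jensen's inequality. Hence the lemma applies in both settings.

\subsection{Equilibrium}

\begin{lemma}\label{lem:eq}
For $\delta$ close to one, the prescribed play is a Nash equilibrium for every $g$. In Setting I the threshold on $\delta$ depends only on $B$, $\eta$ and $f$.
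\end{lemma}
\begin{IEEEproof}
Call a quantity \emph{negligible} if it is smaller than every power of $h$, uniformly over histories. In Setting I all estimates are also uniform over games.

\emph{Step 1: reduction to one block.} Fix a player $i$. At the start of block $b$, reveal to him all accounts and all channel outputs of the block, including the decoded $z_{b+1}$ and alarm bit. These outputs do not depend on play in block $b$. Revealing them only enlarges his set of deviations.

He then faces a discounted Markov decision problem. Its state consists of $j$, the modes, the prescribed profiles, the accounts and the decoded message. Before reversion he knows the others' actions, so his private signals amount to private randomization. After reversion, conforming is optimal. By the one-deviation principle, it suffices to exclude, at each state before reversion, any fixed sequence of actions in one block followed by conformity.

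\emph{Step 2: alarms are negligible under conformity.} Given the state, the block scores are independent and centred. Since $K=O(T^2)$, Hoeffding's inequality and a union bound handle (a).

For (b), the variables $s_i^2\mathbf 1\{|s_i|\le\sqrt T\log T\}$ have means at most $H^2T$ and range $T\log^2T$. Their sum exceeds the bound in (b) with probability at most $\exp(-T/\log^4T)$.

For (c), an open cell with previous accounts $S$ satisfies $\E M(S+s_c)\le M(S)+T\Gamma$, because the diagonal coefficients of $M$ are $1/V_i$. Multiply $M(S+s_c)$ by the indicator that (a) holds in the cell. These products are independent across cells and have range $O(T\log^2T)$. The bound in (c) exceeds the sum of their means by at least $\sigma nT\Gamma$. So their sum exceeds it with probability $\exp(-\Omega(n/\log^4T))$. This is negligible, since $n\ge T$ eventually.

\emph{Step 3: the continuation payoff.} Let $\Psi(s)$ be the expected payoff of player $i$ from block $b+2$ on, discounted to the start of block $b$. It is computed when the scores of block $b$ are $s$, there is no reversion at the start of block $b+1$, and everybody conforms after block $b$.

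For admissible $s$, compare with an ideal continuation. In it there are no alarms, instructions have exactly the law $P$, and each later score that violates (a) is individually replaced by zero. By Step 2 and Lemma~\ref{lem:send}, the two continuations can be coupled to agree for $\lceil\log^2T\rceil$ blocks, except with negligible probability. Later blocks have negligible weight. Truncated scores have negligible means, and so do the signs that they generate.

Hence $\Psi(s)=\Phi(s)$ up to a negligible term, with $\Phi$ as follows. If the cell is closed, with mode $w$ in block $b+1$, then (\ref{eq:sign}) gives
\begin{equation}\label{eq:closed}
\Phi(s)=\beta^2w_i+hs_i .
\end{equation}
If the cell is open, then
\begin{equation}\label{eq:open}
\Phi(s)=\beta^2v_i^*+\E\sum_{l\ge0}\beta^{l+2}\prod_{l'<l}(1-\bar p_{l'})\sum_wp_l(w)(w_i-v_i^*).
\end{equation}
Here $p_l$ is (\ref{eq:order}) at the end of block $b+l$, computed as if the cell had stayed in mode $*$, and $\bar p_l=\sum_wp_l(w)$. The expectation is over the later truncated scores, whose law does not depend on $s$. Both formulas make sense whenever (a) holds.

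In (\ref{eq:open}), every $p_l(w)$ is $O(\rho)$. It depends on $s$ only for $l\le L-j$, and then with derivatives $O(h)$. So the derivatives of $\Phi$ in the other scores of the cell are $O(h)$, and
\begin{equation}\label{eq:slope}
\frac{\partial\Phi}{\partial s_i}=h\sum_{l=0}^{L-j}\beta^{l+2}\alpha_{j+l}+O(\rho h)=h+O(\rho h).
\end{equation}
Extend $\Phi$ continuously to all real $s_i$, with slope $h$ outside the interval in (a). For both kinds of cell, the slope in $s_i$ is then uniformly $h(1+o(1))$.

\emph{Step 4: an alarm never helps.} Suppose the other players' scores satisfy (a). Since $|s_i|\le HT$,
\[
|\Phi(s)-\Phi(0)|\le2H\tau+o(1)\le\pi\eta/8+o(1).
\]
If $s$ is not admissible, then $\Psi(s)=(1-\pi)\Phi(0)+\pi\beta^2v_i^0$ up to a negligible term. We have $\Phi(0)\ge\beta^2(v_i^0+\eta)$ and $\beta^2\ge1/4$. Therefore
\[
\Psi(s)\le\Phi(0)-\pi\eta/4+o(1)\le\Phi(s).
\]
Thus, up to a negligible term, $\Psi\le\Phi$ whenever the others satisfy (a), with equality on admissible scores.

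\emph{Step 5: deviations are unprofitable.} Let player $i$ deviate at $d\ge1$ stages of the block. Couple the observations so that only his $d$ affected signals change. The new score vector $s'$ differs from $s$ only in coordinate $i$, with $|s_i'-s_i|\le2Hd$ and $|\E(s_i'-s_i)|\le Hd$. By Steps 2--4,
\[
\E\Psi(s')-\E\Psi(s)\le h\,\E(s_i'-s_i)+o(hd).
\]
His payoff in block $b+1$ is unaffected. The probability of no reversion at the start of that block is $1$ or $1-\pi$, and is determined by the state. Using (\ref{eq:slack}) and $\delta^{t-1}\ge1/2$ within a block, his total gain is at most
\[
-\frac{\sigma hd}{2}+\pi Hhd+o(hd)=-\Big(\frac\sigma4-o(1)\Big)hd<0 .
\]
\end{IEEEproof}

\section{Proof of Theorem \ref{th:folk}}\label{app:folk}

For each $\zeta\in\{\pm1\}^K$, apply Setting I to $w=v+\eta\zeta$. By Lemma~\ref{lem:eq} and (\ref{eq:closed}) with $b=1$, this gives an equilibrium whose payoff differs negligibly from $w$ in every coordinate. For $\delta$ above a threshold depending only on $B$, $\eta$ and $f$, each open orthant centred at $v$ therefore contains an equilibrium payoff.

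No hyperplane can separate $v$ from these $2^K$ payoffs, so $v$ is a convex combination of them. Let the first public random variable select the encoder and the strategies with the corresponding weights. The result is an equilibrium with payoff $v$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:price}}\label{app:price}

\subsection{Upper bound}

Use Setting II and Lemma~\ref{lem:eq}. There is no loss in the first two blocks. Sum (\ref{eq:open}), with $b=1$, over the players of a cell, and average over the first scores. Since $\Lambda\ge0$, dropping the products can only increase the loss. The accounts have negligible means. Up to a negligible term, the loss per cell is thus at most
\[
\frac{\int\Lambda\,d\nu}{1-\beta^L}\sum_{j=1}^L\beta^{j+1}\lambda_j
\;\le\;\frac{\rho}{2C}\,(1+\sigma)^2\,\Gamma\,\frac{\beta^{-2}+L\beta^{L-3}}{1-\beta^L}\int\Lambda\,d\nu .
\]
Divide by $\rho/(2C)$. Let $\delta\to1$, then $L\to\infty$, then $\tau\to0$, then $\sigma\to0$. Since $\Gamma\to\sum_i\gamma_i/V_i(\nu)$, the upper limit in the theorem is at most $(\int\Lambda\,d\nu)\sum_i\gamma_i/V_i(\nu)$.

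The set $\U^*$ is convex with nonempty interior. Hence the measures allowed in Setting II approximate every measure in the definition of $\kappa(\U^*)$. This proves the upper bound.

\subsection{Lower bound}

Put $\rho=nh^2$. It suffices to consider a sequence of equilibria with average loss $\varepsilon=O(\rho)$. Let $\mu$ be the discounted distribution of a cell's action profile, averaged over the cells. Let $\nu$ be its image under $u$, and write $V_i=V_i(\nu)$. Then $\varepsilon=\int\Lambda\,d\nu$. As $a^*$ is the unique maximizer, $\mu(a\ne a^*)=O(\rho)$ and $V_i=O(\rho)$.

We use the notation of Appendix~\ref{app:imp}, with players indexed by $(c,i)$. Only indices $i$ with $\gamma_i>0$ are considered.

\emph{Step 1: incentives.} Let $\xi_a=m_i(\cdot|a)/m_i(\cdot|a_i^*)-1$. For centred $\psi$, the constraints in (\ref{eq:gamma}) read $\E_{a_i^*}[\psi\xi_a]\le-\Delta_i(a)$. The Kuhn--Tucker conditions give multipliers $\theta_a\ge0$ with
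\[
\psi_i=-\sum_a\theta_a\xi_a,\qquad\gamma_i=\sum_a\theta_a\Delta_i(a).
\]
Apply Lemma~\ref{lem:ic} to the deviation that replaces $a_i^*$ by $a$ and leaves other actions unchanged. Its stage gain is at least $\Delta_i(a)-2\cdot\mathbf 1\{a_{c,t}\ne a^*\}$. Its likelihood term is $\mathbf 1\{a_{c,i,t}=a_i^*\}\,\xi_a(q_{c,i,t}(a_i^*))$.

On the event $a_{c,i,t}\ne a_i^*$, the variable $q_{c,i,t}(a_i^*)$ is never used. So dropping the last indicator does not change the correlation with $W_{c,i}$. Multiply by $\theta_a$ and sum over $a$, $t$ and $c$:
\begin{equation}\label{eq:ic2}
(1-o(1))\,n\gamma_i\le\sum_{c,t}\E\big[\psi_i(q_{c,i,t}(a_i^*))\,W_{c,i}\big].
\end{equation}

\emph{Step 2: blocks.} Fix any $\tau>0$, and let $T=\lfloor\tau/h\rfloor$ and $\beta=\delta^T$. With sums over the stages of block $b$, put
\[
X_{c,i,b}=\frac1{\sqrt{\gamma_iT}}\sum_t\psi_i(q_{c,i,t}(a_i^*)),\qquad
D_{c,i,b}=\beta^{1-b}\sum_t\delta^td_{c,i,t}.
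\]
The $X_{c,i,b}$ are independent, centred and of variance one. The $D_{c,i,b}$ are martingale differences for $(\F_{bT})_b$. Each is a difference of two conditional expectations of a normalized continuation payoff, so $|D_{c,i,b}|\le1$. Lemma~\ref{lem:var} with $v=v_i^*$ gives
\begin{equation}\label{eq:qv}
\sum_{c,b}\beta^{b-1}\,\E D_{c,i,b}^2\le nV_i .
\end{equation}
A bar will denote the sum over blocks $1,\dots,b$. Then (\ref{eq:ic2}) becomes
\begin{equation}\label{eq:ic3}
(1-o(1))\,n\sqrt{\gamma_i/T}\le\sum_{c,b}\beta^{b-1}\,\E[\bar X_{c,i,b}D_{c,i,b}].
\end{equation}

\emph{Step 3: Gaussian replacement.} By the central limit theorem and equality of second moments, each $X$ can be coupled with a standard Gaussian $G$ so that $R=X-G$ satisfies $\E R^2\to0$. Do this independently for each $(c,i,b)$, using auxiliary randomness. By Hoeffding's lemma, the exponential moments of $R$ are bounded uniformly in $T$. Cauchy--Schwarz then gives $\E[R^2e^{|R|}]\to0$. Hence there is $\eta_T\to0$ with
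\[
\E e^{\theta R}\le e^{\eta_T\theta^2}\qquad(|\theta|\le1).
\]
Since $\rho\sqrt T\to\infty$, we may take $\eta_T\ge1/(\rho\sqrt T)$. Put $\theta=1/(\rho\sqrt{\eta_TT})$, so that $\theta\le\sqrt{\eta_T}\le1$. Apply (\ref{eq:cap}) and (\ref{eq:dv}) at time $bT$ to
\[
\Theta=\frac1b\sum_c\big(\theta\bar R_{c,i,b}D_{c,i,b}-\eta_T\theta^2D_{c,i,b}^2\big).
\]
This gives $\sum_c\E[\bar R_{c,i,b}D_{c,i,b}]\le CTb^2/\theta+\eta_T\theta\sum_c\E D_{c,i,b}^2$. By (\ref{eq:qv}), $V_i=O(\rho)$ and $n\asymp\rho T^2$,
\[
\sum_{c,b}\beta^{b-1}\,\E[\bar R_{c,i,b}D_{c,i,b}]\le\frac{2CT}{\theta(1-\beta)^3}+\eta_T\theta\,nV_i=O\Big(\sqrt{\eta_T}\,\frac n{\sqrt T}\Big).
\]
So (\ref{eq:ic3}) holds with $\bar G$ in place of $\bar X$.

\emph{Step 4: old information is diluted.} Let $\bar G_b$ be the vector $(\bar G_{c,i,b})_{c,i}$, of dimension $N$. Put $J_b=I(\bar G_b;\F_{bT})$ and $J_b'=I(\bar G_b;\F_{(b-1)T})$, with $J_0=0$. The increment $G_b$ is independent of $(\bar G_{b-1},\F_{(b-1)T})$. The conditional entropy power inequality \cite{EK}, followed by convexity of the exponential, gives
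\[
b\,e^{-2J_b'/N}\ge(b-1)\,e^{-2J_{b-1}/N}+1\ge b\,e^{-2(b-1)J_{b-1}/(bN)}.
\]
Thus $bJ_b'\le(b-1)J_{b-1}$, which is the known Gaussian contraction inequality (see \cite{EC}). By (\ref{eq:cap}), $J_b\le J_b'+CT$. Induction gives $bJ_b\le CTb(b+1)/2$.

Let $\hat G_b=\E[\bar G_b|\F_{bT}]$. It is a martingale starting at zero. Inequality (\ref{eq:dv}) with $\Theta=\langle\hat G_b,\bar G_b\rangle/b-|\hat G_b|^2/(2b)$ gives $\E|\hat G_b|^2\le2bJ_b\le CTb(b+1)$. Define
\[
N_i=\sum_{c,b}\beta^{b-1}\,\E(\hat G_{c,i,b}-\hat G_{c,i,b-1})^2 .
\]
Then
\begin{equation}\label{eq:N}
\sum_iN_i=(1-\beta)\sum_b\beta^{b-1}\,\E|\hat G_b|^2\le\frac{2CT}{(1-\beta)^2}.
\end{equation}

\emph{Step 5: conclusion.} We have $\E[\bar G_{c,i,b}D_{c,i,b}]=\E[(\hat G_{c,i,b}-\hat G_{c,i,b-1})D_{c,i,b}]$. By Step 3, Cauchy--Schwarz and (\ref{eq:qv}),
\[
(1-o(1))\,n^2\gamma_i/T\le N_i\,nV_i .
\]
In particular $V_i>0$. Divide by $nV_i/T$, sum over $i$ and use (\ref{eq:N}):
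\[
n\sum_{i:\gamma_i>0}\frac{\gamma_i}{V_i}\le(1+o(1))\frac{2CT^2}{(1-\beta)^2}=(1+o(1))\frac{2C}{h^2}\Big(\frac{\tau}{1-e^{-\tau}}\Big)^2 .
\]
By definition, $\kappa(\U)\le\varepsilon\sum_{i:\gamma_i>0}\gamma_i/V_i$. Therefore
\[
\liminf\frac{2C\varepsilon}{\rho}\ge\kappa(\U)\Big(\frac{1-e^{-\tau}}{\tau}\Big)^2 .
\]
Letting $\tau\to0$ completes the proof. \hfill$\blacksquare$

\end{document}
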